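# Covariate Shift in High-Dimensional Neural Networks with Learned Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact theories of covariate shift have mostly described models with fixed features. For random features the picture is reassuring: once the training and test inputs have the same scale, easy shifts help, wider models are more robust, and out-of-distribution error is an increasing linear function of in-distribution error. We show that all three conclusions can fail when the features are learned. We compute the exact high-dimensional test error under Gaussian covariate shift for two kinds of trained network. For a two-layer network of width $N$ trained by stochastic gradient descent on a single-neuron teacher, the in-distribution error falls to order $1/N$, while the out-of-distribution error stays of order one for a time proportional to $N$. For bias-free ReLU networks of any depth, trained with weight decay on a ReLU teacher $g(z)$, the function computed on shifted data is $\chi g(z/\chi)$. Here $\chi^2$ is the ratio of test to training variance along the leading principal components. In both cases, training converts a general shift into a shift of scale that normalizing the total variance does not remove. Finally, for shifts that contract the covariance, no two-layer network can lose more than a factor of order $N$, so gradient descent attains the worst case.

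## 1 Introduction

A model is selected using data from one distribution and then deployed on another. Experiments give mixed evidence about how safe this is. Accuracy on shifted data is often a linear function of accuracy on unshifted data (Miller et al., 2021). Yet mild shifts can also ruin the calibration of an accurate network (Ovadia et al., 2019), and equally accurate networks can respond very differently to the same shift (D'Amour et al., 2020).

Tripuraneni, Adlam and Pennington (2021), henceforth TAP, solved random feature regression under Gaussian covariate shift. They found that a change in the overall scale of the inputs multiplies the mean predictor by a model-dependent factor $\xi$. When the scales agree, $\xi=1$, and three conclusions follow under suitable conditions. A model-independent order says which shifts help and which hurt. Overparameterization improves robustness. Shifted and unshifted errors lie on a line as the width varies. TAP left open whether these conclusions survive feature learning.

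In this paper we show that they need not, and we identify the mechanism. A wide network can fit its target without removing the parts of its weights that are irrelevant to the target, because their contributions average out across neurons. These parts still determine the variance that each neuron sees. With random features they are isotropic, so that variance depends only on the trace of the covariance. Training makes them anisotropic. A shift that preserves the trace then looks, from inside the network, like a change of scale.

### 1.1 Summary of contributions

Sec. 2 gives the setup, and Secs. 3 and 4 isolate the mechanism in a simple example. In the rest of the paper, we:

1. Compute the limiting errors of a two-layer network trained by online SGD, for an arbitrary shift and through the whole slow phase of training (Thm. 5.1). The model is well specified.
2. Compute the limiting predictor on shifted data for bias-free ReLU networks of any depth and any large width trained with weight decay (Thm. 5.2). The formula is the same for every depth. It persists approximately when the later layers have biases and the spectrum is strongly anisotropic (Prop. 6.1).
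3. Show that easy and hard shifts both leave an error of order one, even as the in-distribution error vanishes (Sec. 5.2).
4. Show that increasing the width can lower the in-distribution error while raising the out-of-distribution error (Sec. 5.3).
5. Bound the ratio of the two errors by a constant times the width, for every two-layer network under a contracting shift (Thm. 5.3). The bound needs no condition on the dimension, activation or weights, and SGD attains it up to a constant.

### 1.2 Related work

Precise results on covariate shift are available for kernels (Canatar et al., 2021), for linear models (LeJeune et al., 2024; Mallinar et al., 2024; Patil et al., 2024), and for random features (TAP; Hao et al., 2024; Atanasov et al., 2025). The features are fixed in all of these works.

Overparameterization is known to hurt in the presence of spurious correlations (Sagawa et al., 2020; Wald et al., 2022). Closest to our work is Zhang et al. (2024), who prove that two-layer ReLU networks pick up uncorrelated background features and fail when the distribution of those features changes. Our data are centered Gaussians, the shift may preserve their scale, and we obtain exact limits together with their dependence on width. Maennel et al. (2020) showed that trained first-layer weights align with the input covariance.

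Our analysis of SGD starts from the high-dimensional limit of Saad and Solla (1995), developed rigorously by Goldt et al. (2019) and Collins-Woodfin et al. (2023). That irrelevant weights act as Gaussian smoothing is familiar from mean-field theory (Abbe et al., 2022). Richert et al. (2022) found a slow mode in overparameterized committee machines. Deriving conserved quantities from symmetries is also standard (Kunin et al., 2021). The conserved quantity used here, and its consequences under shift, are new to our knowledge.

Dong and Ma (2023) bound the ratio of shifted to unshifted error for models that are additive in the coordinates. Kalavasis et al. (2024) treat polynomials, with constants involving density ratios that are exponential in the dimension for our shifts. Thm. 5.3 uses the trace–rank inequality that underlies Vybíral's (2020) bound for exponential sums.

## 2 Preliminaries

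### 2.1 Problem setup and notation

Training inputs are drawn from $\mathcal N(0,\Sigma)$ on $\mathbb R^d$, and test inputs from $\mathcal N(0,\Sigma^*)$. Labels are
$$y=g(z)+\text{noise},\qquad z=\beta^\top x/\sqrt d .$$
Here $\beta\in\mathbb R^{d\times k}$ has independent standard Gaussian entries, $k$ is fixed, and the noise is independent and centered Gaussian with fixed variance. The error of a predictor $f$ under a covariance $\Sigma'$ is
$$E_{\Sigma'}=\mathbb E_{x\sim\mathcal N(0,\Sigma')}\big(f(x)-g(z)\big)^2 .$$

Limits of random quantities are in probability. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

### 2.2 Assumptions

We describe shifts as TAP do. Let $(\lambda_i,v_i)$ be the eigenpairs of $\Sigma$, and put $r_i=v_i^\top\Sigma^*v_i$.

**Assumption 1.** The eigenvalues of $\Sigma$ and $\Sigma^*$ lie in a fixed interval $[1/\kappa,\kappa]$. The empirical law of $(\lambda_i,r_i)$ converges to a law $\mu$ with $\mathbb E_\mu[\lambda]=1$. We write $s_*=\mathbb E_\mu[r]$.

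When $s_*=1$, TAP call a shift *easy* if $\mathbb E[r|\lambda]/\lambda$ is nondecreasing and *hard* if it is nonincreasing. We add *strictly* when this function is not almost surely constant.

The next assumption is needed only for weight decay. Let $\lambda_+$ be the top of the support of $\lambda$. Let $\Pi_\eta$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\lambda_+-\eta$.

**Assumption 2.** We have $\|\Sigma\|\to\lambda_+$, and for some $\chi>0$,
$$\lim_{\eta\to0}\limsup_{d\to\infty}\|\Pi_\eta(\Sigma^*-\chi^2\Sigma)\Pi_\eta\|=0 .$$

If $\|\Sigma\|\to\lambda_+$ and $\Sigma^*=\Phi(\Sigma)$ for a continuous $\Phi$, this holds with $\chi^2=\Phi(\lambda_+)/\lambda_+$. An example is TAP's diatomic family. There $\lambda=\alpha$ with probability $1/(1+\alpha)$, $\lambda=1/\alpha$ otherwise, and $\Sigma^*$ is a normalized power of $\Sigma$.

## 3 Motivating example: an average of noisy neurons

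Let $\sigma(h)=\operatorname{erf}(h/\sqrt2)$. For a standard Gaussian $G$,
$$\mathbb E\,\sigma(h+\sqrt S\,G)=\sigma\big(h/\sqrt{1+S}\big).\tag{1}$$
Take neurons with weights $\bar w+u_j$, where the $u_j\sim\mathcal N(0,\varphi(\Sigma)/d)$ are independent and $\varphi\ge0$ is continuous. As $N\to\infty$, the law of large numbers gives
$$\frac1N\sum_{j=1}^N\sigma\big((\bar w+u_j)\cdot x\big)\longrightarrow\sigma\left(\frac{\bar w\cdot x}{\sqrt{1+x^\top\varphi(\Sigma)x/d}}\right).$$

The quadratic form concentrates at $\mathbb E_\mu[\lambda\varphi(\lambda)]$ on training data and at $\mathbb E_\mu[r\varphi(\lambda)]$ on test data. On each distribution the network therefore behaves as a single neuron, but the two neurons have different gains.

## 4 Definition of effective scale

**Definition 4.1.** The *effective scales* of a filter $\varphi$ are $\mathbb E_\mu[\lambda\varphi(\lambda)]$ and $\mathbb E_\mu[r\varphi(\lambda)]$. For exponential filters we write
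$$S(c)=\mathbb E_\mu[\lambda e^{-2c\lambda}],\qquad S_*(c)=\mathbb E_\mu[re^{-2c\lambda}].$$

Random features have $\varphi=1$, so their effective scales agree whenever $s_*=1$. We will see that SGD produces an exponential filter, while weight decay produces a filter concentrated at $\lambda_+$.

**Proposition 4.1.** Unless $\mathbb E[r|\lambda]=\lambda$ almost surely, $S_*(c)=S(c)$ only at isolated values of $c$. If $s_*=1$ and the shift is strictly hard, then $S_*(c)>S(c)$ for all $c>0$. If it is strictly easy, the inequality is reversed.

*Proof.* The difference $S_*-S$ is the Laplace transform of a nonzero, compactly supported signed measure, so it is a nonzero analytic function. When $s_*=1$, it equals the covariance of $\mathbb E[r|\lambda]/\lambda$ and $e^{-2c\lambda}$ under the probability measure $\lambda\,d\mu$. Harris's inequality gives its sign. The sign is strict because the first function is nonconstant and the second is strictly decreasing. ∎

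## 5 Covariate shift in trained networks

### 5.1 Main results

**Stochastic gradient descent.** Let $k=1$ and $g=\sigma$, with $\sigma$ as in Sec. 3. The network is
$$f(x)=\frac1N\sum_{j=1}^N\sigma(w_j\cdot x),$$
with independent initial weights $w_j\sim\mathcal N(0,I/d)$. Each step uses a fresh sample to update
$$w_j\leftarrow w_j-h\,(f(x)-y)\,\sigma'(w_j\cdot x)\,x,\qquad h=o(1/d).$$
Time $t$ means $\lfloor t/h\rfloor$ steps.

To state the result, put
$$K(u)=\tfrac2\pi\arcsin u,\qquad b(c)=\frac{S(c)}{2+2S(c)},\qquad \xi(c)=\sqrt{\frac{1+S(c)}{1+S_*(c)}} .$$
Let $c_\tau$ be the solution of
$$2c_0=\mathbb E_\mu\big[(1+\lambda)e^{-2c_0\lambda}\big],\qquad \frac{dc}{d\tau}=\frac{K'(\frac12+b)-K'(\frac12)}{(1+S)(2+2S-S')}.\tag{2}$$
It increases from $c_0>0$ to infinity. With $b$ and $\xi$ evaluated at $c_\tau$, define
$$V(\tau)=K(\tfrac12+b)-K(\tfrac12)-bK'(\tfrac12),\qquad B(\tau)=\mathbb E_{z\sim\mathcal N(0,s_*)}\big(\sigma(\xi z)-\sigma(z)\big)^2 .$$
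Then $V(\tau)>0$, and both functions tend to zero as $\tau\to\infty$. We set $V(\infty)=B(\infty)=0$.

**Theorem 5.1.** Suppose Assumption 1 holds.

(a) For fixed $N$ and $t$, as $d\to\infty$, the errors $E_\Sigma$ and $E_{\Sigma^*}$ converge to deterministic limits $E_N(t)$ and $E^*_N(t)$. There is a constant $C$ such that, if $N\to\infty$ with $t\ge C\log N$ and $t/N\to\tau\in[0,\infty]$, then
$$N\,E_N(t)\to V(\tau),\qquad E_N^*(t)\to B(\tau).$$

(b) If $N,d\to\infty$ at any relative rate, and then $t\to\infty$, we have $E_\Sigma\to0$ and $E_{\Sigma^*}\to B(0)$.

The factor $\xi$ is TAP's scale-mismatch factor for this activation, with their scales replaced by the effective scales that training creates.

**Weight decay.** Now let $f_\Theta$ be a fully connected ReLU network without biases. It has $L\ge2$ weight layers and hidden widths at most $N$. We allow $N=\infty$, meaning that the widths are unconstrained. The teacher $g:\mathbb R^k\to\mathbb R$ is any fixed ReLU network, with biases, that has $L-1$ weight layers. For $L=2$ these teachers are the affine functions, and for $L\ge3$ they are dense in Gaussian $L^2$.

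Given $m$ samples, let $\hat\Theta$ minimize
$$\frac1m\sum_{i=1}^m\big(f_\Theta(x_i)-y_i\big)^2+\gamma\,|\Theta|^2$$
to within $\gamma^2$. Here $|\Theta|^2$ is the sum of squares of all parameters.

**Theorem 5.2.** Suppose Assumptions 1 and 2 hold. Let $d\to\infty$ with
$$\gamma\to0,\qquad \gamma\min(N,\sqrt d)\to\infty,\qquad m\ge d\,\gamma^{-3L-5}.$$
Then $f_{\hat\Theta}$ satisfies $E_\Sigma\to0$ and $E_{\Sigma^*/\chi^2}\to0$. Moreover,
$$\mathbb E_{x\sim\mathcal N(0,\Sigma^*)}\big(f_{\hat\Theta}(x)-\chi\,g(z/\chi)\big)^2\to0,$$
and hence
$$E_{\Sigma^*}\to\mathbb E_{z\sim\mathcal N(0,s_*I_k)}\big(\chi\,g(z/\chi)-g(z)\big)^2 .\tag{3}$$

Thus the learned predictor responds to the shift through the single number $\chi$. If $\chi=1$, the network generalizes however the rest of the covariance changes. If $\chi\ne1$, it computes the teacher with every bias multiplied by $\chi$.

### 5.2 Easy shifts and hard shifts both increase the error

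For random features with $s_*=1$ and small label noise, an easy shift never increases the error (TAP, Cor. 5.3).

**Corollary 5.1.** Let $s_*=1$, and let the shift be strictly easy or strictly hard. Then $B(\tau)>0$ for every finite $\tau$. If also $\Sigma^*=\Phi(\Sigma)$ with $\Phi$ continuous, the limit (3) is positive unless $g$ is positively homogeneous.

*Proof.* Prop. 4.1 gives $\xi\ne1$, which proves the first claim. The function $\Phi(\lambda)/\lambda$ is monotone and nonconstant, and has mean one under $\lambda\,d\mu$. Its value $\chi^2$ at $\lambda_+$ is therefore not one. If (3) vanishes, then $g(z)=\chi^ng(z/\chi^n)$ for every integer $n$. Letting $\chi^n\to0$ shows that $g$ equals the same network with its biases removed. ∎

In Thm. 5.1 we may read $(1+f)/2$ as a predicted class probability. The trained network is then asymptotically calibrated in distribution. It is underconfident after a strictly hard shift and overconfident after a strictly easy one.

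### 5.3 The cost of overparameterization

For ridgeless, overparameterized random features, extra width shrinks the gap caused by a hard shift. It also moves both errors along a line of nonnegative slope (TAP, Props. 5.5 and 5.6). With learned features, the two errors can rank models in opposite orders.

**Corollary 5.2.** Suppose $B(0)>0$, and let $\eta>0$. There is a $\tau_1$ such that, for all large $t$, the widths $N_1=\lfloor t/\tau_1\rfloor$ and $N_2=\lfloor t^2\rfloor$ satisfy
$$E_{N_2}(t)<E_{N_1}(t),\qquad E^*_{N_1}(t)<\eta,\qquad E^*_{N_2}(t)>B(0)-\eta .$$

*Proof.* Choose $\tau_1>0$ with $B(\tau_1)<\eta$, and apply Thm. 5.1(a) with $\tau=\tau_1$ and with $\tau=0$. The in-distribution errors are of order $1/t$ and $1/t^2$. ∎

The in-distribution error reaches order $1/N$ after $O(h^{-1}\log N)$ samples. Under the shifts of Cor. 5.1, the out-of-distribution error then remains of order one for any constant multiple of $N/h$ samples. Width therefore costs little in distribution, but costs a proportional number of samples out of distribution.

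### 5.4 The ratio of out-of-distribution to in-distribution error

Thm. 5.1(a) gives $E_N^*/(NE_N)\to B(\tau)/V(\tau)$ for finite $\tau$. For example, the diatomic spectrum with $\alpha=4$ and $\Sigma^*=I$ gives $\xi\approx0.85$ and $E_N^*\approx1.9\,NE_N$ at $\tau=0$. For contracting shifts, no two-layer network can do worse than this order.

**Theorem 5.3.** Let $e(x)=\sum_{j=1}^Ng_j(w_j\cdot x)$, where each term is square integrable under $\mathcal N(0,\Sigma)$. If $\delta\Sigma\preceq\Sigma^*\preceq\Sigma$ with $\delta>0$, then in every dimension
$$\mathbb E_{\mathcal N(0,\Sigma^*)}[e^2]\le\frac{17N}{\sqrt\delta}\;\mathbb E_{\mathcal N(0,\Sigma)}[e^2].$$

A network of width $N$ with a single-index target therefore has $E_{\Sigma^*}\le17(N+1)\delta^{-1/2}E_\Sigma$, however it was trained. For $\Sigma^*=\delta\Sigma$ with $\delta<1$, we have $\xi>1$ and $B(\tau)>0$. Hence SGD attains this bound up to a factor independent of $N$.

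## 6 Analysis of biases and assumptions

One might suspect that Thm. 5.2 is an artifact of omitting biases. The network cannot represent $g$ exactly, so it builds a constant out of the energy in the leading principal components. However, when $\lambda_+$ is large, this constant is cheaper than a real bias.

**Proposition 6.1.** In the setting of Thm. 5.2, let $N=\infty$ and $\lambda_+>4\pi$. Give layers $2,\dots,L$ biases, penalized like the weights. Then the teacher is exactly realizable and $E_\Sigma\to0$. Nevertheless,
$$\Big(\mathbb E_{x\sim\mathcal N(0,\Sigma^*)}\big(f_{\hat\Theta}(x)-\chi g(z/\chi)\big)^2\Big)^{1/2}\le C\,|1-\chi|\,\lambda_+^{-1/(2L-2)}+o(1),$$
where $C$ depends only on $g$ and $L$.

For the diatomic spectrum with $\Sigma^*=I$, we have $\lambda_+=\alpha$ and $\chi=\alpha^{-1/2}$. As $\alpha$ grows, the predictor on shifted data approaches the teacher with all its biases deleted.

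Our results have the following limits.

- The inputs are Gaussian and the number of samples grows faster than $d$. TAP's regime, where the two are proportional, is not covered.
- Thm. 5.1 treats one activation, with a fixed output layer.
- Thm. 5.2 and Prop. 6.1 concern near-global minimizers and do not allow first-layer biases.
- Thm. 5.3 requires a contracting shift.

## 7 Conclusion

We computed the exact effect of Gaussian covariate shift on two kinds of network with learned features. In both, the weights that average out in distribution determine the error out of distribution. SGD tilts these weights toward the low-variance directions of the training data, and weight decay concentrates them on the leading principal components. Matching the trace of the covariance, which suffices for random features, protects neither network. Natural next steps are to treat first-layer biases and sample sizes proportional to the dimension.

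## Appendix A Useful facts

Throughout, $C$ denotes constants independent of $d$, $N$, $t$ and $\gamma$. We use the following standard results.

**(F1)** For centered jointly Gaussian $h_1,h_2$ with covariance $Q$, and $\sigma$ as in Sec. 3,
$$\mathbb E\,\sigma(h_1)\sigma(h_2)=K\Big(Q_{12}\big/\sqrt{(1+Q_{11})(1+Q_{22})}\Big).$$

**(F2)** (Gaussian Poincaré inequality.) A $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$.

**(F3)** (Powers and Størmer, 1970.) Positive semidefinite matrices satisfy $\|C_1^{1/2}-C_2^{1/2}\|_F^2\le\|C_1-C_2\|_1$. Hence $\mathcal N(0,C_1)$ and $\mathcal N(0,C_2)$ can be coupled with mean squared distance at most $\|C_1-C_2\|_1$.

**(F4)** (Golowich et al., 2018, Thm. 1.) Bias-free ReLU networks of depth $L$ with $\|W_l\|_F\le M_l$ have empirical Rademacher complexity at most
$$(\sqrt{2L\log2}+1)\,\frac{\prod_lM_l}{m}\Big(\sum_{i=1}^m|x_i|^2\Big)^{1/2}.$$

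## Appendix B Proof of Theorem 5.1

### B.1 The high-dimensional limit

Put $w_0=\beta/\sqrt d$. The mean increment of $w_j$ is $-hG_j(w)$. By Stein's lemma,
$$G_j(w)=\mathbb E\big[(f-\sigma(w_0\cdot x))\sigma'(w_j\cdot x)x\big]=\Sigma\Big(\frac1N\sum_{l=1}^N(A_{jl}w_l+D_{jl}w_j)-A_{j0}w_0-D_{j0}w_j\Big).\tag{4}$$
Here $A_{jl}=\mathbb E\,\sigma'(w_j\cdot x)\sigma'(w_l\cdot x)$ and $D_{jl}=\mathbb E\,\sigma''(w_j\cdot x)\sigma(w_l\cdot x)$ are bounded continuous functions of the Gram matrix $(w_j^\top\Sigma w_l)$.

Use the norm $(N^{-1}\sum_j|w_j|^2)^{1/2}$. Since $\sigma$, $\sigma'$ and $\sigma''$ are bounded, $G$ is bounded and Lipschitz uniformly in $N$ and $d$. So are both errors. The sampling noise accumulated up to time $t$ is a martingale with variance $O(thd)=o(1)$. By Grönwall's inequality, we may replace SGD by the flow $\dot w_j=-G_j(w)$.

Consider the same flow in $\mathcal H=L^2(\mu;\mathbb R^{N+1})$, with $\Sigma$ and $\Sigma^*$ replaced by multiplication by $\lambda$ and $r$. Start it from the coordinate vectors $w_j(0)=e_j$, with $w_0=e_0$. By (4), its solution has the form $w_j(t)=\sum_lU_{jl}(\lambda,t)e_l$, where $U$ solves a linear differential equation and is smooth in $\lambda$.

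In dimension $d$, put $\hat w_j(t)=\sum_lU_{jl}(\Sigma,t)w_l(0)$. Gaussian quadratic forms concentrate, so the Gram matrices of $\hat w$ under $\Sigma$ and $\Sigma^*$ converge to those in $\mathcal H$, uniformly on bounded time intervals. Thus $\hat w$ solves the flow up to $o(1)$, and Grönwall's inequality gives $w-\hat w\to0$. The errors of the flow in $\mathcal H$ are therefore the limits $E_N(t)$ and $E^*_N(t)$.

### B.2 An almost conserved quantity

Let $\epsilon=1/N\le1/2$ and $\bar e=\epsilon\sum_{j\ge1}e_j$. Permutation symmetry and (4) give
$$w_j=\bar w+e^{-c\lambda}(e_j-\bar e),$$
where $c(t)$ is a scalar and $\bar w$ takes values in the span of $e_0$ and $\bar e$. Initially $c=0$ and $\bar w=\bar e$. Define
$$\nu=(1-\epsilon)S(c),\quad q=\langle\bar w,\lambda\bar w\rangle,\quad \theta=\frac{\bar w}{\sqrt{1+\nu}},\quad a=\frac q{1+q+\nu},\quad \tilde b=\frac{S(c)}{1+q+\nu}.$$

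By (1), the conditional mean of $f$ given $\bar w\cdot x$ and $e_0\cdot x$ is $\sigma(\theta\cdot x)$. Hence (F1) gives $E_N=\mathcal B(\theta)+\mathcal V$, where
$$\mathcal B(\theta)=\mathbb E\big(\sigma(\theta\cdot x)-\sigma(e_0\cdot x)\big)^2,$$
$$\mathcal V=\epsilon K\big(a+(1-\epsilon)\tilde b\big)+(1-\epsilon)K(a-\epsilon\tilde b)-K(a).\tag{5}$$
The term $\mathcal V$ is an expected conditional variance, so it is nonnegative.

The dynamics is the gradient flow of $E_N/2$ for the metric
$$\frac1N\sum_j|dw_j|^2=|d\bar w|^2-\tfrac12\nu'(c)\,dc^2 .$$
Viewing $E_N$ as a function of $(\bar w,\nu)$, we obtain
$$\dot{\bar w}=-\tfrac12\nabla_{\bar w}E_N,\qquad \dot c=\partial_\nu E_N.\tag{6}$$

Now set
$$I=|\bar w|^2-2\int_0^c\big(1+\nu(c')\big)\,dc' .$$
By (6), $-\dot I$ is the derivative of $E_N$ along the rescaling $(\bar w,1+\nu)\mapsto(e^u\bar w,e^{2u}(1+\nu))$ at $u=0$. This rescaling fixes $\theta$ and $a$. Since $(1-\epsilon)\tilde b=(1-a)\nu/(1+\nu)$, we find
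$$\dot I=-\frac{2\epsilon(1-a)}{1+\nu}\Big[K'\big(a+(1-\epsilon)\tilde b\big)-K'(a-\epsilon\tilde b)\Big]\le0.\tag{7}$$
As $I(0)=\epsilon$, it follows that $c\ge-\epsilon/2$. Therefore $\nu$ and $\nu'$ remain bounded.

### B.3 The fast phase

We first show that $\theta$ stays bounded. We have $E_N(0)=(1+\epsilon)/3$. The initial drift has norm at least $1/\pi$, as its $e_0$ component shows. Since $G$ is uniformly Lipschitz, there is a $\delta_0>0$ with $E_N(1)\le1/3-\delta_0$ for all large $N$.

On the other hand, (F1) gives
$$\mathcal B(\theta)\ge K(a)-2K\big(\sqrt{a/2}\big)+\tfrac13,$$
and the right side tends to $1/3$ as $|\theta|\to\infty$. Since $\mathcal B\le E_N$ and $E_N$ is nonincreasing, $\theta$ is bounded for $t\ge1$, uniformly in large $N$. For $t\le1$ it is bounded because $G$ is.

The arguments of $K$ in (5) thus stay away from $\pm1$. Hence $\mathcal V$ and its first derivatives are $O(\epsilon)$, and (6) becomes
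$$\dot\theta=-\frac{\nabla\mathcal B}{2(1+\nu)}-\frac{|\nu'|\,\langle\theta,\nabla\mathcal B\rangle}{4(1+\nu)^2}\,\theta+O(\epsilon).$$

On bounded sets, both $\mathcal B$ and
$$\langle\nabla\mathcal B,\theta-e_0\rangle=2\,\mathbb E\big[(\sigma(\theta\cdot x)-\sigma(e_0\cdot x))\,\sigma'(\theta\cdot x)\,(\theta-e_0)\cdot x\big]$$
are comparable to $|\theta-e_0|^2$. The upper bounds are immediate. For the lower bounds, both integrands are nonnegative. They also exceed a constant times $((\theta-e_0)\cdot x)^2$ on the event that both preactivations are at most $T$ in absolute value. By Cauchy–Schwarz, this event carries half of that second moment when $T$ is a large constant.

It follows that $|\nabla\mathcal B|^2\ge\mathcal B/C$, and so $\dot{\mathcal B}\le-\mathcal B/C+C\epsilon^2$. Therefore
$$|\theta(t)-e_0|^2\le Ce^{-t/C}+C\epsilon^2\qquad\text{for all }t\ge0.\tag{8}$$

### B.4 The slow phase

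Let $t_1$ be a sufficiently large multiple of $\log N$. For $t\ge t_1$, (8) gives $\theta=e_0+O(\epsilon)$. Consequently $a=\frac12+O(\epsilon)$, $\tilde b=b(c)+O(\epsilon)$ and $I=J(c)+O(\epsilon)$, where
$$J(c)=1+S(c)-2\int_0^c(1+S)=\mathbb E_\mu\big[(1+\lambda)e^{-2c\lambda}\big]-2c .$$
Note that $J'=S'-2-2S\le-2$.

By (7), $I(t_1)=O(\epsilon\log N)$, so $c(t_1)\to c_0$. In the time variable $\tau=\epsilon t$, equation (7) reads
$$\frac{dI}{d\tau}=-\frac{K'(\frac12+b(c))-K'(\frac12)}{1+S(c)}+O(\epsilon),\qquad c=J^{-1}(I)+O(\epsilon).$$
This is (2) up to $O(\epsilon)$. Grönwall's inequality gives $c(t)\to c_\tau$ when $t/N\to\tau<\infty$. When $t/N\to\infty$, the monotonicity of $I$ gives $c(t)\to\infty$.

Now $N\mathcal B=O(\epsilon)$, and (5) gives $N\mathcal V\to V(\tau)$. The decomposition of the error also holds with $r$ in place of $\lambda$. Its variance term is again $O(\epsilon)$, and its effective weight is
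$$\frac{\bar w}{\sqrt{1+(1-\epsilon)S_*(c)}}=\xi(c)\,e_0+O(\epsilon).$$
Hence $E^*_N(t)\to B(\tau)$, which proves (a).

### B.5 Joint limit of width and dimension

Let $(\bar w,c)$ solve (6) with $\epsilon=0$, starting from $(0,0)$. Write $\bar w=U(\lambda,t)e_0$, and put
$$\hat w_j=U(\Sigma,t)w_0+e^{-c\Sigma}w_j(0).$$

Substitute $\hat w$ into (4). The Gram entries converge at a rate independent of $N$. The terms with $l=j$ have weight $1/N$, and the average of the $w_l(0)$ tends to zero. What remains is the $\epsilon\to0$ limit of the reduced equations. Thus $\hat w$ solves the flow up to $o(1)$, and Grönwall's inequality applies as in B.1.

The argument of B.3 holds with $\epsilon=0$, and now $I\equiv0$. As $t\to\infty$, we get $\theta\to e_0$ and $c\to c_0$. This proves (b). ∎

## Appendix C Proofs of Theorem 5.2 and Proposition 6.1

Secs. C.1–C.3 apply with or without biases in layers $2,\dots,L$. We work on the event $\|\beta\|_F^2\le2kd$, whose probability tends to one.

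### C.1 Reduction to the population objective

*A constant channel.* Let $n_0=\lfloor\min(N/2,\sqrt d)\rfloor$ and $0<\nu\le1$. Take $n_0$ first-layer neurons with weights $\nu v_i/\sqrt{n_0}$, where the $v_i$ are leading eigenvectors of $\Sigma$. Summing their outputs with weights $1/\sqrt{n_0}$ gives a variable with mean $c_d\nu$ and variance $O(1/n_0)$, where $c_d^2\to\lambda_+/2\pi$.

Pass this variable through one neuron in each later hidden layer, multiplying by $\nu$ each time. The channel has total squared norm $(L-1)\nu^2$. A bias $b_l$ in layer $l\ge2$ can now be replaced by weights $b_l/(c_d\nu^{l-1})$ on the channel. In a network of bounded norm, this changes the output by $O(n_0^{-1/2})$ in $L^2$.

The teacher is realized exactly by a first layer computing $\mathrm{ReLU}(\pm z_i)$, followed by $L-1$ layers with biases. Using the channel with $\nu=1$ gives a bias-free version with $E_\Sigma=O(1/n_0)=o(\gamma)$. Since $\lambda_+\ge1$, both versions have $|\Theta|^2\le R$ for some $R$ depending only on $g$ and $L$.

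*Uniform convergence.* Comparison with $\Theta=0$ gives $|\hat\Theta|^2\le C/\gamma$ with probability tending to one. Put $\Lambda=\gamma^{-L/2}$ and $T=\Lambda^2/\gamma$. On this ball, $\mathbb E(f_\Theta-y)^4\le C\Lambda^4$. Truncating the squared loss at $T^2$ therefore changes its expectation by $O(\gamma^2)$, and it can only lower the empirical loss.

The truncated loss is $2T$-Lipschitz in the prediction. By symmetrization, contraction and (F4), its uniform deviation is
$$O_P\big(T\Lambda\sqrt{d/m}\big)=O_P(\gamma^{3/2}).$$
To apply (F4) with biases, append a constant input and carry it through the layers.

Now compare $\hat\Theta$ with a fixed near-minimizer of the population objective. That network has bounded norm, so its empirical loss fluctuates by $O_P(m^{-1/2})$. We obtain
$$E_\Sigma(\hat\Theta)+\gamma|\hat\Theta|^2\le\inf_\Theta\big\{E_\Sigma(\Theta)+\gamma|\Theta|^2\big\}+o(\gamma).\tag{9}$$
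In particular, $E_\Sigma(\hat\Theta)=O(\gamma)$ and $|\hat\Theta|^2\le R+o(1)$. Since $\gamma\sqrt d\to\infty$, (9) also shows that for every admissible $\Theta'$,
$$\sqrt{E_\Sigma(\Theta')}\le\sqrt{E_\Sigma(\hat\Theta)}+O(d^{-1/4})\quad\Longrightarrow\quad|\hat\Theta|^2\le|\Theta'|^2+o(1).\tag{10}$$

### C.2 The first layer concentrates at the top of the spectrum

Let $W_1$ and $W_2$ be the first two weight matrices of $\hat\Theta$. Put $Y=W_1\Sigma^{1/2}$ and $M=Y^\top Y$, and let $\pi_1\ge\pi_2\ge\cdots$ be the eigenvalues of $M$. Their sum is at most $C$.

Let $P_n$ project onto the span of the top $n$ eigenvectors of $M$ and the columns of $\Sigma^{1/2}\beta$. Then $\|YP_n^\perp\|^2\le\pi_n\le C/n$. Define $V_n=YP_n^\perp\Sigma^{-1/2}$.

**Lemma C.1.** For fixed $n$ and $\eta>0$, we have $\|V_n\Pi_\eta^\perp\|_F^2\le C/(n\eta)+o(1)$, with $C$ independent of $n$ and $\eta$.

*Proof.* We move $YP_n^\perp$ to the top of the spectrum, nearly preserving the error, and then apply (10).

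Fix a small $\eta'>0$ and put $\ell=\lfloor\sqrt d\rfloor$. Let $\mathcal T$ consist of the vectors in the range of $\Pi_{\eta'}$ that are orthogonal to the ranges of both $P_n$ and $\Sigma^{-1}P_n$. Its dimension is proportional to $d$. Split
$$Y=YP_n+Y(P_\ell-P_n)+YP_\ell^\perp ,$$
and define $Y'$ term by term.

- Keep the first term.
- Map the rows of the second term into $\mathcal T$ by one linear isometry of the range of $P_\ell-P_n$.
- The rows of the third term have squared norms at most $C/\ell$, with bounded sum. Divide them into $O(\ell)$ groups, each of total squared norm at most $2C/\ell$. Assign the groups orthonormal directions in $\mathcal T$, orthogonal to the image of the isometry. Point each row along the direction of its group, keeping its norm.

Let $\Theta'$ be $\hat\Theta$ with first layer $Y'\Sigma^{-1/2}$.

*Error.* Apply both matrices to $u=\Sigma^{-1/2}x\sim\mathcal N(0,I)$. The joint law of $z$ and the contribution of the first two terms is the same for $Y$ and $Y'$. In each case the third term is independent of these variables, and its matrix has squared operator norm $O(1/\ell)$.

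Condition on $z$ and the first two terms. By (F2), the coordinates of the second preactivation have conditional variances summing to at most $C\|W_2\|_F^2/\ell$. Their conditional means depend on the third term only through its row norms, which we preserved. The later layers are $C$-Lipschitz. Thus $\sqrt{E_\Sigma}$ changes by $O(\ell^{-1/2})=O(d^{-1/4})$.

*Norm.* By the choice of $\mathcal T$,
$$\|Y'\Sigma^{-1/2}\|_F^2\le\|YP_n\Sigma^{-1/2}\|_F^2+\frac{\operatorname{tr}(V_n\Sigma V_n^\top)}{\lambda_+-\eta'} .$$
For the original layer,
$$\|W_1\|_F^2=\|YP_n\Sigma^{-1/2}\|_F^2+\|V_n\|_F^2+2\operatorname{tr}(P_n^\perp MP_n\Sigma^{-1}).$$
The matrix $P_n^\perp MP_n$ vanishes on the top $n$ eigenvectors of $M$, so it has rank at most $k$. Its norm is at most $\pi_n$. The last term is therefore $O(1/n)$.

Applying (10) and letting $\eta'\to0$ gives
$$\operatorname{tr}\big(V_n(\lambda_+I-\Sigma)V_n^\top\big)\le C/n+o(1).$$
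The lemma follows because $\|\Sigma\|\to\lambda_+$. ∎

### C.3 Transfer to the rescaled test distribution

Put $\Sigma'=\Sigma^*/\chi^2$ and fix $n_1\ge2$. Since $\sum_n\pi_n\le C$, some $n\in[n_1,n_1^2]$ satisfies $n\pi_n\le C/\log n_1$. Lemma C.1 holds simultaneously for these finitely many values of $n$.

Write $\zeta=P_n\Sigma^{-1/2}x$. Then $z$ is a linear function of $\zeta$ with bounded norm, and
$$f_{\hat\Theta}(x)=F(Y\zeta+V_nx),$$
where $F$ is $C$-Lipschitz and $|F(0)|\le C$. Define
$$\mathcal D(\zeta)=\mathbb E_G\big(F(Y\zeta+G)-g(z)\big)^2,\qquad G\sim\mathcal N(0,V_n\Sigma V_n^\top).$$

Under the training law, $\zeta$ and $V_nx$ are independent, so $\mathbb E\,\mathcal D(\zeta)=E_\Sigma\to0$. Under both $\Sigma$ and $\Sigma'$, the vector $\zeta$ is Gaussian on the same space of dimension at most $n_1^2+k$, with covariance bounded above and below. The density ratio is thus bounded on each fixed ball. Since $\mathcal D(\zeta)\le C(1+|\zeta|^2)$, we conclude that $\mathbb E\,\mathcal D(\zeta)\to0$ under $\Sigma'$ as well.

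Under $\Sigma'$, write $V_nx=\mathbb E[V_nx\,|\,\zeta]+G'$, where $G'$ is Gaussian and independent of $\zeta$. The covariance of the first term has rank at most $n+k$ and norm at most $C\pi_n$. Its trace is therefore at most $C/\log n_1$. Also,
$$\|V_n(\Sigma'-\Sigma)V_n^\top\|_1\le C\|\Pi_\eta(\Sigma'-\Sigma)\Pi_\eta\|+C\|V_n\Pi_\eta^\perp\|_F .$$

Couple $G'$ with $G$ by (F3), independently of $\zeta$. Using Lemma C.1, we obtain
$$E_{\Sigma'}\le C\Big(\frac1{\log n_1}+\|\Pi_\eta(\Sigma'-\Sigma)\Pi_\eta\|+\frac1{\sqrt{n_1\eta}}\Big)+o(1).$$
Let $d\to\infty$, then $n_1\to\infty$, then $\eta\to0$. Assumption 2 gives $E_{\Sigma^*/\chi^2}\to0$.

### C.4 Completing the proofs

Without biases, $f_{\hat\Theta}(x)=\chi f_{\hat\Theta}(x/\chi)$. If $x\sim\mathcal N(0,\Sigma^*)$, then $x/\chi\sim\mathcal N(0,\Sigma')$. Hence
$$\mathbb E\big(f_{\hat\Theta}(x)-\chi g(z/\chi)\big)^2=\chi^2E_{\Sigma'}\to0 .$$
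Since $\beta^\top\Sigma^*\beta/d\to s_*I_k$, Thm. 5.2 follows. ∎

For Prop. 6.1, let $b$ collect the biases of $\hat\Theta$. Replace them by the channel of C.1, choosing $\nu$ so that $c_d^2\nu^{2L-2}=2$. The condition $\lambda_+>4\pi$ ensures that $\nu\le1$ for large $d$. This replacement removes $|b|^2$ from the squared norm and adds at most $(L-1)\nu^2+|b|^2/2$. By (10),
$$|b|^2\le2(L-1)(4\pi/\lambda_+)^{1/(L-1)}+o(1).$$

The network is jointly homogeneous in its input and its biases, so $f(x;b)=\chi f(x/\chi;b/\chi)$. This differs from $\chi f(x/\chi;b)$ by at most $C|1-\chi|\,|b|$, where $C$ depends only on $R$ and $L$. Combining this with $E_{\Sigma'}\to0$ proves the proposition. ∎

## Appendix D Proof of Theorem 5.3

After a linear change of variables, $\Sigma=I$ and $\Sigma^*=\operatorname{diag}(1-p_i)$ with $0\le p_i\le1-\delta$. We may assume that the $g_j$ are polynomials. Indeed, polynomials are dense in Gaussian $L^2$, and in fixed dimension the density ratio is bounded.

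**Step 1: a bound at the origin.** Let $H$ be a sum of $N$ polynomial ridge functions, and let $H_n$ be its Hermite component of degree $n$. Then $H_n(v)=\sum_ja_jh_n(\omega_j\cdot v)$, where the $\omega_j$ are unit vectors and $h_n$ is the orthonormal Hermite polynomial.

For odd $n$, $H_n(0)=0$. For even $n$, the matrix
$$\sum_ja_j\,\omega_j^{\otimes n/2}\big(\omega_j^{\otimes n/2}\big)^\top$$
has rank at most $N$, trace $\sum_ja_j$, and Frobenius norm $\|H_n\|_{L^2}$. Moreover, $h_n(0)^2=2^{-n}\binom n{n/2}\le(n+1)^{-1/2}$. Hence
$$H_n(0)^2\le N(n+1)^{-1/2}\|H_n\|_{L^2}^2 .$$

For $a\ge0$, define the weights $\Omega_a(n)=1+\delta(n-a)^2/(n+1)$. They satisfy $1/\Omega_a(n)\le\psi(\sqrt{n+1})$, where
$$\psi(s)=\frac1{1+\delta(s-\sqrt{a+1})^2}.$$
Consider the points $0,1,\sqrt3,\sqrt5,\dots$. The gap ending at $\sqrt{n+1}$ has length between $(n+1)^{-1/2}$ and $1$. Since $\psi$ is unimodal and at most one, comparing the Riemann sum with the integral gives
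$$\sum_{n\text{ even}}\frac{(n+1)^{-1/2}}{\Omega_a(n)}\le1+\frac\pi{\sqrt\delta}.$$
By Cauchy–Schwarz, for every $a\ge0$,
$$H(0)^2\le N\Big(1+\frac\pi{\sqrt\delta}\Big)\sum_n\Omega_a(n)\|H_n\|_{L^2}^2.\tag{11}$$

**Step 2: splitting the input.** Write $x_i=\sqrt{1-p_i}\,u_i+\sqrt{p_i}\,v_i$, with $u$ and $v$ independent standard Gaussian vectors. Expand in multivariate Hermite polynomials:
$$e(x)=\sum_\rho e_\rho h_\rho(x)=\sum_\alpha h_\alpha(u)H^\alpha(v).$$
Each $H^\alpha$ is a sum of $N$ ridge functions. Setting $v=0$ shows that
$$\mathbb E_{\mathcal N(0,\Sigma^*)}[e^2]=\sum_\alpha H^\alpha(0)^2 .$$
Apply (11) to $H^\alpha$ with $a=a_\alpha=\sum_i\alpha_ip_i/(1-p_i)$.

By the Hermite addition formula, the squared coefficient of $h_\alpha(u)h_{\rho-\alpha}(v)$ in $e$ is
$$e_\rho^2\prod_i\binom{\rho_i}{\alpha_i}(1-p_i)^{\alpha_i}p_i^{\rho_i-\alpha_i}.$$
Therefore
$$\sum_{\alpha,n}\Omega_{a_\alpha}(n)\|H^\alpha_n\|_{L^2}^2=\sum_\rho e_\rho^2\Big(1+\delta\,\mathbb E\frac{(n-a_\alpha)^2}{n+1}\Big).\tag{12}$$
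On the right, the variables $\rho_i-\alpha_i\sim\mathrm{Bin}(\rho_i,p_i)$ are independent, and $n$ is their sum.

**Step 3: the binomial estimate.** Write $n=\sum_s\iota_s$ as a sum of independent Bernoulli variables with means $p_s\le1-\delta$. Then
$$n-a_\alpha=\sum_sX_s,\qquad X_s=\frac{\iota_s-p_s}{1-p_s}.$$
For $t\in[0,1]$,
$$\mathbb E[X_st^{\iota_s}]=-p_s(1-t),\qquad\mathbb E[X_s^2t^{\iota_s}]\le p_s/\delta .$$
Put $Z(t)=\mathbb E\,t^n$. Expanding the square gives
$$\mathbb E\big[(n-a_\alpha)^2t^n\big]\le Z'(t)/\delta+(1-t)^2Z''(t).$$
Integrating over $[0,1]$, by parts in the second term, yields
$$\mathbb E\frac{(n-a_\alpha)^2}{n+1}\le\frac1\delta+2 .$$

So (12) is at most $4\,\mathbb E_{\mathcal N(0,\Sigma)}[e^2]$. The theorem follows from (11), since $4(1+\pi/\sqrt\delta)\le17/\sqrt\delta$. ∎

## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. *COLT*, 2022.
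- A. Atanasov, B. Bordelon, J. Zavatone-Veth, C. Paquette, C. Pehlevan. Two-point deterministic equivalence for stochastic gradient dynamics in linear models. arXiv:2502.05074, 2025.
- A. Canatar, B. Bordelon, C. Pehlevan. Out-of-distribution generalization in kernel regression. arXiv:2106.02261, 2021.
- E. Collins-Woodfin, C. Paquette, E. Paquette, I. Seroussi. Hitting the high-dimensional notes: an ODE for SGD learning dynamics on GLMs and multi-index models. arXiv:2308.08977, 2023.
- A. D'Amour et al. Underspecification presents challenges for credibility in modern machine learning. arXiv:2011.03395, 2020.
- K. Dong, T. Ma. First steps toward understanding the extrapolation of nonlinear models to unseen domains. *ICLR*, 2023.
- S. Goldt, M. Advani, A. Saxe, F. Krzakala, L. Zdeborová. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. *NeurIPS*, 2019.
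- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- Y. Hao, Y. Lin, D. Zou, T. Zhang. On the benefits of over-parameterization for out-of-distribution generalization. arXiv:2403.17592, 2024.
- A. Kalavasis, I. Zadik, M. Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.
- D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.
- D. LeJeune, J. Liu, R. Heckel. Monotonic risk relationships under distribution shifts for regularized risk minimization. *JMLR*, 2024.
- H. Maennel et al. What do neural networks learn when trained with random labels? *NeurIPS*, 2020.
- N. Mallinar, A. Zane, S. Frei, B. Yu. Minimum-norm interpolation under covariate shift. arXiv:2404.00522, 2024.
- J. Miller et al. Accuracy on the line. *ICML*, 2021.
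- Y. Ovadia et al. Can you trust your model's uncertainty? *NeurIPS*, 2019.
- P. Patil, J.-H. Du, R. Tibshirani. Optimal ridge regularization for out-of-distribution prediction. *ICML*, 2024.
- R. Powers, E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16, 1970.
- F. Richert, R. Worschech, B. Rosenow. Soft mode in the dynamics of over-realizable online learning for soft committee machines. *Phys. Rev. E* 105, 2022.
- D. Saad, S. Solla. On-line learning in soft committee machines. *Phys. Rev. E* 52, 1995.
- S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. arXiv:2005.04345, 2020.
- N. Tripuraneni, B. Adlam, J. Pennington. Covariate shift in high-dimensional random feature regression. arXiv:2111.08234, 2021.
- J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.* 368, 2020.
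- Y. Wald, G. Yona, U. Shalit, Y. Carmon. Malign overfitting: interpolation can provably preclude invariance. arXiv:2211.15724, 2022.
- T. Zhang et al. Feature contamination: neural networks learn uncorrelated features and fail to generalize. arXiv:2406.03345, 2024.
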